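# LEARNING FROM PATHOLOGICAL STATES: TIGHT QUERY BOUNDS FOR MINIMUM VALUE STATE ORACLES IN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver can search an entire state space for the states on which a value network behaves worst. We ask whether such states suffice to learn the optimal value function of a finite-horizon environment, assuming only that one of $N$ candidate networks approximates it uniformly with a small enough error. We model the solver as an oracle that returns $k$ states jointly minimizing an arbitrary objective of those states and their one-step dynamics, and we count calls rather than running time. With one player, $k=1$ and $O(\log N)$ calls suffice, up to factors polynomial in the horizon and the inverse target error. In two-player turn-based zero-sum games, we prove that the worst-case number of calls is $\Theta(N/2^k)$ whenever $k2^k\le N$. The lower bound holds for deterministic games with real payoffs, two moves per state, horizon $O(\log^2N)$, and approximation error $1/N$. Synthesizing one state at a time is thus no better, in the worst case, than testing the candidates one by one. For linear value heads of dimension $d$ and games with $A$ moves, the complexity at $k=1$ is $d^{\Theta(A)}$ when $d$ is large relative to $A$. Adding one ReLU to the head makes it at least exponential in $d^{1/3}$, even for two moves.

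***Index Terms***— Reinforcement Learning, Minimum Value State, Zero-Sum Games, Realizability, Query Complexity

## 1. INTRODUCTION

The critic of a game-playing agent is trained on the states that arise in self-play and may be unreliable elsewhere. Velasquez et al. [1] proposed to synthesize pathological states directly. They showed that finding a Minimum Value State (MVS) of a critic is **NP-hard**, gave an integer linear program (ILP) for generating low-value states, and observed that training from these states improves play in Go and Checkers. They left open the question of when such states help.

The appeal of a solver is that it examines all states at once, whereas a simulator examines one. With a simulator alone, a critic architecture that can represent the optimal value function is not enough for efficient learning, even when the architecture is linear [2, 3]. One may hope that a solver removes this obstacle, so that repeatedly synthesizing the worst state and correcting the critic converges quickly.

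We determine when this hope is justified, and we give the solver more power than it has in [1]. A program that encodes the rules of a game can also encode one move, so we let the objective depend on the one-step dynamics. The temporal-difference error is an example. We also let the program contain $k$ copies of the board and call $k$ its *width*. The learner accesses the dynamics only through this solver. It knows a class of critics, one of which is within $\eta$ of the optimal value at every state. It must output a function within $\varepsilon$ of the optimal value at every state. The horizon is $H$.

Our contributions are threefold. First, we show that the hope fails for two players. There are deterministic two-move games, with $\eta$ arbitrarily small, that require $\Omega(N/2^k)$ calls for a class of $N$ critics. Second, we give an algorithm that uses $O(k+N/2^k)$ calls whenever $\eta\le\varepsilon/(10H^2)$. In the worst case, therefore, polylogarithmically many calls suffice exactly when the width is at least $\log_2N-O(\log\log N)$. Third, we identify settings in which width one is enough. Table 1 collects the results for that width.

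| Environment | Critics | Approximation error | Calls |
|---|---|---|---|
| One player | any $N$ | $\eta\le\varepsilon/(4H^2)$ | $O(H^4\varepsilon^{-2}\log N)$ |
| Two players, deterministic win/draw/loss | any $N$ | $\eta<1/2$ | $O(\log N)$ |
| Two players, $A$ moves | linear, $d\ge(8A)^8$ | $0<\eta\le\big(\frac{\varepsilon}{8(d+1)H}\big)^A$ | $d^{\Theta(A)}$ |
| Two players, two moves | linear plus one ReLU | $\eta>0$ | $2^{\Omega(d^{1/3})}$ |
| Two players, two moves | any $N$ | $0<\eta\le\varepsilon/(10H^2)$ | $\Theta(N)$ |

**Table 1**: Calls at width one. Lower bounds are for $\varepsilon=1/4$, a worst-case class, and the horizons given in Theorem 2.3.

### 1.1. Related Work

For Markov decision processes (MDPs) with a linear optimal value function, planning with a simulator needs $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ queries when there are polynomially many actions [3]. TensorPlan needs a number of queries polynomial in $(dH/\varepsilon)^A$ [4]. From [2, 3] we take the idea of a signal that shrinks geometrically with depth. Exponential error growth for the restricted family of Bellman-backup algorithms appears in [5]. A solver is a much stronger opponent than a simulator, since by Theorem 3.2 no MDP is hard for it. Our lower bound needs two players, and it needs decoys that conceal the informative states from a global search.

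Searching for a violated Bellman inequality is the constraint-generation step of approximate linear programming for MDPs [6, 7], and Theorem 3.2 uses the same convexity. Recent work finds adversarial chess positions and retrains an engine on them [8]. In program verification, Feldman et al. [9] prove exponential lower bounds for inferring invariants from solver queries. Their setting is Boolean, whereas our problem is easy for Boolean values (Proposition 4.1). We are not aware of earlier bounds on the number of solver calls needed to learn an approximately realizable game value.

Our algorithms borrow several tools. Theorem 3.1 compares pairs of value functions, as in [10], and uses the sampling idea behind Cai's proof that $\mathsf S_2^p\subseteq\mathsf{ZPP}^{\mathsf{NP}}$ [11]. Theorem 3.3 uses TensorPlan's product of temporal-difference errors [4] and barycentric spanners [12]. It replaces TensorPlan's optimism with a selection rule that works for two players. Proposition 4.1 adapts the halving argument for self-reducible problems [13].

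## 2. THE COMPLEXITY OF LEARNING FROM SYNTHESIZED STATES

We first fix what the learner knows and what it may ask.

**Definition 2.1** (Game)**.** A *frame* is a finite set $S$ in which every state $s$ has a rank $\rho(s)\in\{1,\dots,H\}$, an owner (Max or Min), and between $1$ and $A$ moves. A *game* on the frame gives each state a *local model* $M(s)$. For each move, $M(s)$ specifies the law of a reward in $[-1,1]$ and of a next state, which has lower rank or is the terminal state $\bot$. An MDP is a game in which Max owns every state.

Functions on $S$ are extended by $f(\bot)=0$. Let $Q_f(s,a)$ be the expected reward of move $a$ at $s$ plus the expected value of $f$ at the next state. Let $Tf(s)$ be $\max_aQ_f(s,a)$ at Max states and $\min_aQ_f(s,a)$ at Min states. The optimal value $v^*$ is the unique solution of $v^*=Tv^*$.

Write $\|f\|_h$ for the maximum of $|f|$ over states of rank at most $h$, with $\|f\|_0=0$ and $\|f\|=\|f\|_H$. We have

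$$|Q_f(s,a)-Q_g(s,a)|\le\|f-g\|_{\rho(s)-1},\qquad |Tf(s)-Tg(s)|\le\|f-g\|_{\rho(s)-1}.\tag{1}$$

The triangle inequality and induction on the rank then give, for $\tau\ge0$,

$$\|f-Tf\|\le2\|f-v^*\|,\qquad\|f-v^*\|\le H\|f-Tf\|,\tag{2}$$

$$f\ge Tf-\tau\text{ on }S\quad\Longrightarrow\quad f\ge v^*-\tau\rho\text{ on }S.\tag{3}$$

A *critic class* $\mathcal F$ is a set of functions $S\to[-1,1]$. It is *$\eta$-accurate*, where $0\le\eta\le1$, if some $f^*\in\mathcal F$ satisfies $\|f^*-v^*\|\le\eta$. A *linear class* of dimension $d$ consists of all $f$ with $\|f\|\le1$ in a $d$-dimensional space of functions. A *clipped linear class* consists of the functions

$$\min(f,\beta)=\beta-\mathrm{ReLU}(\beta-f),$$

where $f$ ranges over a linear class and $\beta:S\to[-1,1]$ is fixed.

**Definition 2.2** (MVS oracle of width $k$)**.** A call specifies an arbitrary real function $\Psi$. The oracle finds the tuple $(s_1,\dots,s_k)\in S^k$ that minimizes

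$$\Psi\big(s_1,M(s_1),\dots,s_k,M(s_k)\big),$$

with ties broken in a fixed order. It returns these states and their local models. A *width-$k$ learner* is a randomized algorithm that knows the frame, $\mathcal F$, and $\eta$, and accesses the game only through this oracle.

The MVS problem of [1] is the case in which $k=1$ and $\Psi$ is the critic. A call can also retrieve $M(s)$ for any named state, so the oracle subsumes a simulator. Hence self-play with any restart rule is a width-one learner, with each simulated step counted as a call.

The parameter $\eta$ also absorbs inexact dynamics. Suppose the solver's mean rewards and transition laws (in total variation) are accurate to $\tau$. It is then an exact oracle for a nearby game, whose value is within $5H\tau$ of $v^*$ by (2).

**Theorem 2.3.** *Let $0<\eta\le1/8$ and $k\ge1$. In each case below there are a frame and a class $\mathcal F$ with the following property. Suppose a width-$k$ learner makes at most $C$ calls and, on every deterministic game for which $\mathcal F$ is $\eta$-accurate, outputs $g$ with $\|g-v^*\|\le1/4$ with probability at least $3/4$. Then $C$ obeys the stated bound.*

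*(a) For $N=2^n$ with $n\ge1$: $|\mathcal F|=N$, $A=2$, $H=O(n\log\frac1\eta)$, and $C\ge N/2^{k+5}$.*

*(b) For $n\ge1$: $\mathcal F$ is clipped linear of dimension at most $8n^3$, $A=2$, $H=O(n\log\frac1\eta)$, and $C\ge e^{n/32}/2^{k+5}$.*

*(c) For $A\ge2$ and $d\ge(8A)^8$: $\mathcal F$ is linear of dimension at most $d$, $H=O(A\log d\log\frac1\eta)$, and $C\ge d^{A/13}/2^{k+5}$.*

The proof writes a secret string $\theta$ at a negligible amplitude at the bottom of the game, and each level multiplies the amplitude by $8/7$. By (1), no fixed game can do this for all $\theta$. We therefore use special states, called gates, that come in two versions. A given secret needs the right version at only a tiny fraction of the gates. The remaining gates are set at random and serve as decoys.

The following lemma limits what an oracle can extract from random bits. Its proof reduces the width of conjunctions one unit at a time, in the manner of [14].

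**Lemma 2.4.** *Consider an ordered list of conjunctions, each of at most $k$ literals in a bit string $x$, such that at least one is true for every $x$. Some bits may already have been read. There is a procedure that finds the first true conjunction for every $x$. If the unread bits are independent and uniform, it reads at most $2^{k+2}$ of them in expectation.*

*Proof.* Make passes $j=k,k-1,\dots,1$ through the list. At the start of pass $j$, every remaining conjunction will either be known to be false or have at most $j$ unread bits.

In pass $j$, scan the list in order. Skip a conjunction if it is known to be false or currently has fewer than $j$ unread bits. Otherwise, read its unread bits one at a time, stopping at the first false literal. If no literal is false, delete all later conjunctions and end the pass. This preserves the invariant and never deletes the first true conjunction. After pass $1$, the truth value of every remaining conjunction is known.

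Conditionally on the past, each attempt in pass $j$ reads fewer than two bits in expectation and succeeds with probability $2^{-j}$. The pass thus makes at most $2^j$ attempts and reads at most $2^{j+1}$ bits in expectation. Summing over $j$ proves the claim. □

*Proof of Theorem 2.3.* Let $n=mb$, and divide the coordinates of $\theta\in\{0,1\}^n$ into $m$ blocks of $b$ bits. We choose $m$ and $b$ at the end. A function of $\theta$ has *order* $r$ if it is a sum of functions that each depend on at most $r$ blocks. Such functions form a space of dimension

$$\sum_{j\le r}\binom mj(2^b-1)^j\le(m2^b)^r.\tag{4}$$

For a binary string $y$ of length at most $n$, let $u_y(\theta)$ be the fraction of blocks that contain no position $j\le|y|$ with $y_j\ne\theta_j$. This function has order $1$, and

$$u_\emptyset=1,\qquad u_y=\max(u_{y0},u_{y1})\quad\text{for }|y|<n.\tag{5}$$

Every state $s$ will carry a *label* $\lambda_s:\{0,1\}^n\to[-1,1]$, and we put $f_\theta(s)=\lambda_s(\theta)$. A state is *correct for $\theta$* if $f_\theta(s)=Tf_\theta(s)$. All moves are deterministic, and rewards are zero unless stated.

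**Sources:** Let $L=\lceil\log_{8/7}(1/\eta)\rceil$ and $\sigma_\ell=(7/8)^{L-\ell}$, so that $\sigma_0\le\eta$ and $\sigma_L=1$. For $0\le\ell\le L$, $1\le i\le n$, and $c\in\{0,1\}$, there is a *source* $(\ell,i,c)$ with label $\sigma_\ell\mathbf 1[\theta_i=c]$. A source of level $0$ has a single move, to $\bot$. We now build level $\ell\ge1$ on top of level $\ell-1$. Put $\kappa=\sigma_\ell/2$, so that $\sigma_{\ell-1}=7\kappa/4$.

**Evaluating a function:** Let $E:\{0,1\}^n\to[-\kappa,\kappa]$ have order $r$ and minimum $e_0$, and suppose that

$$\max E-e_0\le7\kappa/4.\tag{6}$$

We construct a state with label $E$. Max will claim the bits of $\theta$ in turn, and Min may challenge any claim.

For each string $y$ of length $j\le n$, create a state $[y]$ with label $E(y,\theta_{j+1},\dots,\theta_n)$. If $j=n$, its only move ends the game with reward $E(y)$. If $j<n$, Max moves from $[y]$ to one of two Min states $[y;c]$, $c\in\{0,1\}$. From $[y;c]$, Min moves either to $[yc]$, or to the source $(\ell-1,j+1,c)$ with reward $e_0$. The label of $[y;c]$ is

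$$e_0+\mathbf 1[\theta_{j+1}=c]\,\big(\lambda_{[yc]}-e_0\big).$$

If $\theta_{j+1}=c$, Min's second move is worth $e_0+7\kappa/4\ge\max E$. Otherwise it is worth $e_0=\min E$. Hence $[y;c]$ is correct for every $\theta$, and it follows that $[y]$ is too. The state $[\emptyset]$ has label $E$. This subgame uses $2n+1$ ranks, and its labels have order $r+1$.

**Gates:** Fix $i$ and $c$, and write $I=\mathbf 1[\theta_i=c]$ and $J=1-I$. For all $w,w'\in\{0,1\}^n$, create a Max state, the *gate* $(\ell,i,c,w,w')$, with label

$$\Lambda=\kappa\,(Iu_w-Ju_{w'}).$$

The range of $\Lambda$ can have length $2\kappa$, so (6) may fail for it. Instead, the gate has two possible local models. The successors of both are always present in the frame.

In *version 0*, the successors have labels

$$\kappa\big(Iu_w-\tfrac58J\big)\qquad\text{and}\qquad-\kappa Ju_{w'}.$$

These satisfy (6) and have order $2$. Their maximum is $\kappa u_w$ if $I=1$, and $-\kappa\min(\frac58,u_{w'})$ if $J=1$.

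In *version 1*, for parts (a) and (c), there is one successor for each multiple $t$ of $1/m$ in $[0,\frac58]$. Its label is

$$\kappa\big(I\,p_t(u_w)-Ju_{w'}\big),\qquad\text{where }p_t(u)=u-2(u-t)^2.$$

We have $p_t\le t+\frac18\le\frac34$. Since $p_t$ is concave and $p_t(0),p_t(1)\ge-1$, we also have $p_t\ge-1$ on $[0,1]$. These labels therefore satisfy (6), and they have order $3$. Their maximum is $-\kappa u_{w'}$ if $J=1$. It is $\kappa u_w$ if $I=1$ and $u_w\le\frac58$, because then $t=u_w$ is available. There are at most $m$ values of $t$. Repeating moves gives both versions exactly $\max(2,m)$ moves.

For part (b), version 1 instead sends both moves to one Min state, which we call a *clipped state*. Its successors have labels $\kappa Iu_w$ and $\kappa(\frac58I-Ju_{w'})$, which satisfy (6) and have order $2$. Its own label is their minimum, which equals $\min(\Lambda,5\kappa/8)$. Thus it is correct for every $\theta$.

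In all three parts:

- version 0 is correct for $\theta$ unless $J=1$ and $u_{w'}>\frac58$;
- version 1 is correct for $\theta$ unless $I=1$ and $u_w>\frac58$.

Since $I+J=1$, at least one version is correct for each $\theta$. Call the gate *critical for $\theta$* if only one is. For uniform $\theta$, any fixed gate is critical with probability at most $2q$, where

$$q=\Pr\big[\mathrm{Bin}(m,2^{-b})>5m/8\big].\tag{7}$$

**Decoding:** Above the gates for $(i,c)$, place a binary tree in which Max chooses $w$ bit by bit and then Min chooses $w'$ bit by bit. Its leaves are the gates. The node with prefixes $(y,y')$ has label $\kappa(Iu_y-Ju_{y'})$, of order $2$. By (5), every internal node is correct for every $\theta$.

The root has label $\kappa(I-J)$. The source $(\ell,i,c)$ has one move, to this root, with reward $\kappa$. It is correct because $\kappa+\kappa(I-J)=\sigma_\ell I$. This completes the level, which uses at most $4n+4$ ranks. Hence $H=O(n\log\frac1\eta)$.

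**The hard games:** Let $x$ have one bit per gate, and let $G(x)$ be the game in which each gate takes the version named by its bit. Obtain $x^\theta$ from $x$ by setting every gate that is critical for $\theta$ to its correct version.

In $G(x^\theta)$, all states above level $0$ are correct for $\theta$. If each level-$0$ source paid its label as a reward, the optimal value would be exactly $f_\theta$. A play meets at most one such source, so in $G(x^\theta)$ we have

$$\|f_\theta-v^*\|\le\sigma_0\le\eta.$$

Thus any class that contains every $f_\theta$ is $\eta$-accurate for every $G(x^\theta)$. The source $(L,1,1)$ has label $\theta_1$, and $\frac14+\eta<\frac12$. A successful learner therefore recovers $\theta_1$ by rounding its output at that state.

**Bounding the learner:** Draw $x$ and $\theta$ independently and uniformly. Run the learner on $G(x)$, cutting it off after $C$ calls if necessary.

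Each local model depends on at most one bit of $x$. For a given call, list all pairs consisting of a tuple in $S^k$ and an assignment to the at most $k$ bits on which its local models depend. Sort the pairs by their value of $\Psi$, breaking ties by the order on tuples. The oracle's answer is given by the first pair whose assignment agrees with $x$. By Lemma 2.4, the entire run can be simulated by reading at most $2^{k+2}C$ bits in expectation.

This run is independent of $\theta$. Its guess for $\theta_1$ is therefore right with probability $1/2$. By (7), it reads the bit of a critical gate with probability at most $2q\cdot2^{k+2}C$. If it reads no such bit, then the run on $G(x^\theta)$ with the same random choices is identical. Consequently

$$\tfrac34\le\tfrac12+2^{k+3}qC,\qquad\text{that is,}\qquad C\ge\frac1{2^{k+5}q}.$$

**Choosing the blocks:** For (a), take $m=1$, $b=n$, and $\mathcal F=\{f_\theta:\theta\in\{0,1\}^n\}$. Then $q=1/N$.

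For (c), take $m=A$ and $b=\lfloor\log_2(d^{1/4}/A)\rfloor$. All labels have order $4$. Expand them in a basis $(\chi_j)$ of the functions of order $4$, as $\lambda_s=\sum_j\phi_j(s)\chi_j$. Every $f_\theta$ lies in the span of the features $\phi_j$, and by (4) there are at most $d$ features. The assumption on $d$ gives $2^b\ge d^{1/4}/(2A)\ge4d^{1/8}$. A union bound over sets of blocks yields

$$q\le\big(2\cdot2^{-5b/8}\big)^A\le d^{-5A/64}\le d^{-A/13}.$$

For (b), take $m=n$ and $b=1$. If the label of each clipped state is replaced by $\Lambda$, then all labels have order $3$. As in (c), we obtain a linear class of dimension at most $8n^3$. Let $\beta$ equal $5\kappa/8$ at clipped states and $1$ elsewhere. The resulting clipped class contains every $f_\theta$, and Hoeffding's inequality gives $q\le e^{-n/32}$. □

## 3. METHODOLOGY

We now present three learners. The first matches Theorem 2.3(a), the second shows that the obstruction requires two players, and the third matches Theorem 2.3(c) up to the constant in the exponent.

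**Handling Arbitrary Games:** Two critics that differ substantially determine a state at which they cannot both be consistent. A call of width $k$ can find a critic that is consistent at $k$ such states at once.

**Theorem 3.1.** *Let $\mathcal F$ be $\eta$-accurate with $|\mathcal F|=N$. There is a width-$k$ learner that always outputs $f\in\mathcal F$ with $\|f-v^*\|\le10H^2\eta$ and makes at most $2k+2N/2^k$ calls in expectation.*

*Proof.* Say that $f$ *passes* at $s$ if $|f(s)-Tf(s)|\le2\eta$. By (2), $f^*$ passes everywhere.

Call $f$ and $f'$ *far* if $\|f-f'\|>4H\eta$. For such a pair there is a rank $h$ with $\|f-f'\|_h>\|f-f'\|_{h-1}+4\eta$. Fix a state $s(f,f')=s(f',f)$ of rank $h$ that attains $\|f-f'\|_h$. This choice does not depend on the game. By (1), $f$ and $f'$ cannot both pass there.

Say that $f'$ *survives* $f$ if they are far and $f'$ passes at $s(f,f')$. No critic survives itself, and no two critics survive each other.

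To *test* $f$, use one call to compute $\|f-Tf\|$. If this is at most $10H\eta$, output $f$ and stop; the error bound follows from (2). Otherwise $f$ is far from $f^*$, since any critic within $4H\eta$ of $f^*$ has $\|f-Tf\|\le2(4H+1)\eta\le10H\eta$. Thus $f^*$ survives every critic that fails its test.

Let $\mathcal G_0=\mathcal F$. For $j=1,\dots,k$, draw $f_j$ uniformly from $\mathcal G_{j-1}$ and test it. If it fails, let $\mathcal G_j$ consist of the members of $\mathcal G_{j-1}$ that survive $f_j$. These sets all contain $f^*$.

The learner does not know $\mathcal G_j$, but it can sample from this set with one call. It puts $\mathcal F$ in a fresh random order. It then lets $\Psi$ be the position of the first $f$ such that, for every $i\le j$, the critic $f$ is far from $f_i$, the state $s_i$ equals $s(f,f_i)$, and $f$ passes at $s_i$. If there is no such $f$, it sets $\Psi=N+1$. The minimizing tuple identifies the first member of $\mathcal G_j$ in the random order.

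At most $\binom{|\mathcal G_{j-1}|}2$ ordered pairs in $\mathcal G_{j-1}$ stand in the survival relation. Each round therefore at least halves the expected size of the set. Counting the sets as empty once the learner has stopped, we get $\mathbb E|\mathcal G_k|\le N/2^k$.

Finally, retrieve and test the members of $\mathcal G_k$ one at a time, using the same call but omitting critics already tested. This stops no later than the test of $f^*$. Each draw and its test together cost two calls. □

By Markov's inequality, $8k+8N/2^k$ calls suffice with probability $3/4$. For $\eta=1/N$ and large $N$, the games of Theorem 2.3(a) have $H=O(\log^2N)$ and satisfy $10H^2\eta\le1/4$. The two theorems thus give the bound $\Theta(N/2^k)$ whenever $k2^k\le N$.

**Handling a Single Player:** In an MDP, a state whose value is too low for one of its moves gives a linear constraint on $v^*$. A state whose value is too high gives one as well, provided that states of the first kind have been removed. This suggests repairing low values first.

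**Theorem 3.2.** *Consider an MDP and an $\eta$-accurate class of size $N$, where $\eta\le\varepsilon/(4H^2)$. A width-one learner finds $g$ with $\|g-v^*\|\le\varepsilon$ in at most $2+144H^4\varepsilon^{-2}\ln N$ calls. Each call minimizes $g-Tg$ or $Tg-g$ for an average $g$ of critics.*

*Proof.* Put $\tau=\varepsilon/H^2$, so that $\eta\le\tau/4$. Maintain a distribution $\mu$ on $\mathcal F$, initially uniform, and let $g=\sum_f\mu(f)f$. Each round either stops or produces an affine function $\gamma$, with values in $[-3,3]$ on $\mathcal F$, such that

$$\gamma(f^*)\ge\gamma(g)+\tau/2.\tag{8}$$

First minimize $g-Tg$. If the minimum is below $-\tau$, we obtain $s$ and $a$ with $g(s)-Q_g(s,a)<-\tau$. Let $\gamma(f)=f(s)-Q_f(s,a)$. Since Max owns $s$, we have $\gamma(f^*)\ge f^*(s)-Tf^*(s)\ge-2\eta$, and (8) holds.

Otherwise, $g\ge v^*-\tau\rho$ by (3). Now minimize $Tg-g$. If the minimum is below $-H\tau$ and is attained at $s$, then

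$$v^*(s)=Tv^*(s)\le Tg(s)+(H-1)\tau<g(s)-\tau.$$

Hence (8) holds for $\gamma(f)=-f(s)$. If neither case occurs, then $\|g-Tg\|\le H\tau$. We output $g$, whose error is at most $\varepsilon$ by (2).

Given $\gamma$, apply the multiplicative weights update [15]: multiply $\mu(f)$ by $e^{\nu\gamma(f)}$, with $\nu=\tau/18$, and normalize. By Hoeffding's lemma, the normalizing constant is at most $\exp(\nu\gamma(g)+9\nu^2/2)$. So $\ln\mu(f^*)$ increases by at least $\nu\tau/2-9\nu^2/2=\tau^2/72$. It starts at $-\ln N$ and never exceeds $0$. There are thus at most $72\tau^{-2}\ln N$ updates, and each round uses at most two calls. □

A linear class has a $\delta$-net of size at most $(3/\delta)^d$ for $\delta\le1$. The oracle therefore solves linearly realizable MDPs in polynomially many calls with any number of actions, in contrast to the simulator lower bound of [3].

**Handling Linear Value Heads:** A player who chooses optimally attains the value of some move. For linear heads, this is a polynomial equation in the weights, and it can be enforced at all states with few calls. The remaining requirement, that the move be the best one, then needs no further calls.

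**Theorem 3.3.** *Let $\mathcal F$ be an $\eta$-accurate linear class of dimension $d\ge1$, and let $D=\binom{d+A}A\le(d+1)^A$. A width-one learner finds $g$ with $\|g-v^*\|\le8(d+1)H\eta^{1/A}$ in $O(D\log D)$ calls.*

*Proof.* Repeat moves so that each state has exactly $A$, and define

$$P_s(f)=\prod_{a=1}^A\frac{f(s)-Q_f(s,a)}3.$$

This is a polynomial of degree at most $A$ in the $d$ coordinates of $f$. We regard it as a vector in $\mathbb R^D$, determined by $s$ and $M(s)$. Every factor has absolute value at most $1$ on $\mathcal F$. At $f^*$, some factor has absolute value at most $2\eta/3$ by (2). Hence $|P_s(f^*)|\le\eta$ for all $s$.

We compute a barycentric spanner of these vectors, following [12]. Choose $s_1,s_2,\dots$ by one call each, so that $P_{s_j}$ has the largest Euclidean distance $\delta_j$ from the span of its predecessors. Stop when the largest distance is zero. This gives a basis of some size $r\le D$ for the span of all the $P_s$.

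In the associated Gram–Schmidt coordinates, this basis has determinant $\prod_j\delta_j$, and the $j$th coordinate of every $P_s$ has absolute value at most $\delta_j$. Any $r$ of the vectors therefore have absolute determinant at most $r!\prod_j\delta_j$.

Next, use a call to find the $P_s$ with the largest absolute coefficient in the current basis. If this coefficient exceeds $2$, exchange $P_s$ for the corresponding basis vector and repeat. Each exchange more than doubles the absolute determinant, so there are at most $\log_2r!$ exchanges. At the end, every $P_s$ is a combination of $P_{s_1},\dots,P_{s_r}$ with coefficients in $[-2,2]$. No more calls are made.

Let $\mathcal K=\{f\in\mathcal F:|P_{s_j}(f)|\le\eta\text{ for all }j\}$, which contains $f^*$. For $f\in\mathcal K$ and every state $s$, we have $|P_s(f)|\le2D\eta$. Consequently some move $a$ satisfies

$$|f(s)-Q_f(s,a)|\le3(2D\eta)^{1/A}\le\zeta,\qquad\text{where }\zeta=6(d+1)\eta^{1/A}.\tag{9}$$

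Let $o(s)$ be $1$ at Max states and $-1$ at Min states. Call $g\in\mathcal K$ *unbeaten* if, for all $f\in\mathcal K$ and $s\in S$,

$$o(s)\big(f(s)-g(s)\big)\le\|f-g\|_{\rho(s)-1}+\zeta+2\eta.\tag{10}$$

This condition involves only the frame and $\mathcal K$, so the learner can check it.

The critic $f^*$ is unbeaten. Indeed, at a Max state, take the move $a$ from (9) and apply (1) and (2):

$$f(s)\le Q_f(s,a)+\zeta\le Tf^*(s)+\|f-f^*\|_{\rho(s)-1}+\zeta\le f^*(s)+\|f-f^*\|_{\rho(s)-1}+\zeta+2\eta.$$

The argument at Min states is symmetric.

Output any unbeaten $g$. Since both $g$ and $f^*$ are unbeaten, (10) applies to this pair in both orders. It gives $\|g-f^*\|_h\le\|g-f^*\|_{h-1}+\zeta+2\eta$ for every $h$. Therefore

$$\|g-v^*\|\le H(\zeta+2\eta)+\eta\le8(d+1)H\eta^{1/A}.\qquad\square$$

With two moves, a linear head thus needs $O(d^2\log d)$ calls. By Theorem 2.3(b), a linear head followed by one ReLU can need $2^{\Omega(d^{1/3})}$.

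## 4. RESULTS FOR BOARD GAMES

Go and Checkers, played with a move limit, are deterministic and end in a win, a draw, or a loss. For such games the approximation error can be removed by rounding.

**Proposition 4.1.** *Suppose that $v^*$ takes values in $\{-1,0,1\}$ and that $\mathcal F$ is $\eta$-accurate, with $\eta<1/2$ and $|\mathcal F|=N$. Then $\log_2N+1$ calls of width one determine $v^*$.*

*Proof.* Round all critics to the nearest integer, so that $v^*$ is among them. Maintain a set of candidates containing $v^*$, and let $g$ be their pointwise plurality vote. Ask for a state $s$ of lowest rank with $g(s)\ne Tg(s)$. If there is none, then $g=v^*$. Otherwise $g=v^*$ at all lower ranks, so $v^*(s)=Tg(s)\ne g(s)$. At most half of the candidates take the value $Tg(s)$ at $s$, and we discard the rest. □

The same proof, without rounding, applies to every game when $\eta=0$. A positive error is therefore necessary in Theorem 2.3(a), although it may be exponentially small in $H/\log N$. On the other hand, binary outcomes do not help once the game contains chance.

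**Corollary 4.2.** *With target error $1/36$ in place of $1/4$, the bounds of Theorem 2.3 hold for games whose only reward is a final $\pm1$ and whose only randomness is one biased coin toss that decides this reward.*

*Proof.* In $G(x)$, a play collects at most two nonzero rewards at level $\ell$, each of absolute value at most $\sigma_\ell/2$. Its running score $z$ thus satisfies $|z|<8$. Record $z$ in the state and withhold all rewards. At the end, pay $\pm1$ with mean equal to one ninth of the final score.

The value of the state $(s,z)$ is $(z+v^*(s))/9$. Give this state the label $(z+\lambda_s)/9$, and in part (b) use the cap $(z+\beta(s))/9$. Orders are unchanged, and each local model still depends on at most one bit of $x$. The proof of Theorem 2.3 applies with all errors divided by $9$. □

## 5. CONCLUSION

We have measured how many solver calls are needed to learn a value function that the critic class approximates closely. One synthesized state at a time is efficient for a single player, for deterministic win/draw/loss games, and for linear heads with a bounded number of moves. In general two-player games, the worst-case cost is $\Theta(N/2^k)$ for $k2^k\le N$, so each additional state in the program saves a factor of two and no more.

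These results concern queries. The lower bounds apply to learners that access the dynamics only through the oracle, and they are not running-time bounds for a program that reads the rules. The upper bounds do not limit computation, and we do not claim that the objectives in Theorems 3.1 and 3.3 have small ILP encodings. Whether the bound of Theorem 3.1 can be attained with polynomial-size programs remains open.
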